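# On Optimal-Size Disruptors in Directed Networks: Hardness and a Parameterized Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**—The vulnerability of a network can be measured by the fewest failures that reduce the number of strongly connected vertex pairs to a fraction $\beta$ of all pairs. This is the $\beta$-disruptor problem. Its pseudo-approximation algorithms relax $\beta$ and may also overestimate the number of failures by a polylogarithmic factor. We remove the second loss at a price in time that depends only on the attack size and the accuracy. If $k$ vertices or edges suffice to reach level $\beta$, our randomized algorithm finds at most $k$ that reach level $(1+\epsilon)\beta$, in time $2^{(k/\epsilon)^{O(1)}}$ times a polynomial in the input size. It applies to directed and undirected networks and to every $\beta$, including values that tend to zero with the network size. It also meets an additional cost budget exactly. The same method minimizes the largest strongly connected component within a factor $1+\epsilon$. Some slack is necessary: for every fixed rational $\beta\in(0,1)$, the exact vertex problem and the exact directed edge problem are W[1]-hard with parameter $k$.

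**Index Terms**—Network vulnerability, Pairwise connectivity, Parameterized approximation, Directed cuts, Flow augmentation.

## 1 INTRODUCTION

A vulnerability assessment should tell an operator how many failures a network can withstand. Dinh, Xuan, Thai, Pardalos and Znati [1] formalized this as the $\beta$-disruptor problem: remove as few vertices or edges as possible so that at most $\beta\binom n2$ pairs remain strongly connected. They proved NP-completeness and gave pseudo-approximation algorithms, with ratio $O(\log^{3/2}n)$ for edges and $O(\log n\log\log n)$ for vertices.

Dangerous attacks can be very small. In the power grid studied in [1], about eight of 4941 stations account for 40% of the connectivity. At that scale, a polylogarithmic error in the attack size can hide the weakness that the assessment is meant to find. It is much less important to distinguish a 40% loss from a 39% loss. We therefore ask whether the attack size can be kept optimal, with all of the error moved into an arbitrarily small relative error in connectivity, without enumerating all $k$-subsets.

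We show that it can, at every level of disruption. The two ends of the range were already accessible. For $\beta=0$, the problem is Directed Feedback Vertex Set. For constant $\beta$, the components that matter have linear size, and a small random sample estimates them. Between these ends, the components that matter are too large to guess and too small for a small sample to detect.

The following example shows the difficulty. Take directed paths $w\to o_1\to\dots\to o_r$ and $p_1\to\dots\to p_r\to w$. For each $j$, add a block of vertices, each with an edge from $o_j$ and an edge to $p_j$. Deleting $(o_j,o_{j+1})$ and $(p_{i-1},p_i)$ leaves exactly the blocks $i,\dots,j$ strongly connected with $w$. Thus two deletions determine a window that can slide through the whole network. With $k$ deletions, many such windows can overlap. The size of a component then depends jointly on all the deletions, and several components must be kept small at once. Our main new tool, Lemma 2, replaces each such size constraint, up to a small error, by monotone constraints on two deletions at a time.

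The contributions of this paper are as follows.

- A randomized approximation scheme for pairwise connectivity under at most $k$ vertex or edge failures. It exceeds neither $k$ nor the cost budget, and it runs in time $2^{(k/\epsilon)^{O(1)}}$ times a polynomial (Theorems 3 and 4).
- A scheme with the same guarantees for the size of the largest strongly connected component (Theorem 5).
- A proof that the exact vertex problem and the exact directed edge problem are W[1]-hard for every fixed rational $\beta\in(0,1)$ (Theorem 1).

### 1.1 Model and Definitions

A *network* is a directed graph $G=(V,E)$, possibly with parallel edges. It has a set $E_0\subseteq E$ of *deletable* edges with nonnegative rational costs $c$, and nonnegative integer vertex weights $\omega$. We abbreviate strongly connected component to SCC and define
$$\mathcal P(G)=\sum_{C}\binom{\omega(C)}2,\qquad \mathcal L(G)=\max_C\omega(C),$$
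where $C$ ranges over the SCCs. With unit weights, $\mathcal P$ is the pairwise connectivity of [1]. Deleting edges increases neither quantity.

**Definition 1:** A *$(k,b)$-attack* is a set $X\subseteq E_0$ with $|X|\le k$ and $c(X)\le b$. In a unit-weight network with $n$ vertices, a set $X$ of edges or vertices is a *$\beta$-disruptor* if $\mathcal P(G-X)\le\beta\binom n2$.

We assume $k\ge1$ and $0<\epsilon\le1/2$, and write $N$ for the input length. Vertex failures and undirected links are reduced to this model in Section 4.

### 1.2 Related Work

Dinh and Thai [2] improved the pseudo-approximation ratio to $O(\sqrt{\log n})$ for constant disruption levels. Minimizing pairwise connectivity under a vertex budget is also known as the critical node problem [3]. For undirected graphs, Hermelin et al. [4] showed that it is W[1]-hard in $k$ and fixed-parameter tractable in $k$ plus the number of remaining pairs. They named the edge and directed versions as further directions. Knop, Melissinos and Vasilakis [5] gave an approximation scheme parameterized by treewidth. We know of no earlier scheme with parameter $k$ that covers all $\beta$, even for undirected graphs.

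Directed Feedback Vertex Set is fixed-parameter tractable [6]. So is deletion to SCCs of size at most $s$, when $s$ is also a parameter [7]. At the other end, Feige and Mahdian [8] used sample sets to find small balanced separators. Anand, Lee, Li and Saranurak [9] extended sample sets to directed graphs. These algorithms are faster than ours, but their error in component size is an additive $\epsilon n$. Our error is relative, and the component size is not a parameter.

If an arbitrary list of pairs must lose strong connectivity, the problem has a parameterized 2-approximation [10] and is W[1]-hard [11]. Our scheme therefore relies on the fact that the objective is a function of component sizes.

We use iterative compression [12] and the flow augmentation of Kim, Kratsch, Pilipczuk and Wahlström [13]. The layered graph of Section 3.2 follows [14]. Treating positions on flow paths as ordered variables, and reconciling the orders of linked edges, are ideas from [13], [15]. Lemma 5 is an edge version of an argument in [9]. The new ingredients are Lemma 2 and the combination, in Lemmas 3 and 4, that brings component sizes into the form it requires.

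## 2 HARDNESS RESULTS

We adapt the standard reduction from Clique, used for related problems in [4], [16], to a fixed disruption level.

**Theorem 1:** Fix a rational $\beta\in(0,1)$. Deciding whether there is a $\beta$-disruptor with at most $k$ elements is W[1]-hard with parameter $k$. This holds for vertices in connected undirected graphs and for edges in strongly connected directed graphs.

*Proof:* Let $(J,t)$ be an instance of Clique with $2\le t\le|V(J)|$. Put $k=t+1$ and $h=t+\binom t2$. Let $n$ be a sufficiently large constant multiple of $|V(J)|^2$. Let $g$ be the largest integer with $\binom g2\le\beta\binom n2$, so that $g=\sqrt\beta\,n+O(1)$.

The graph has $n$ vertices: a hub $z$, *inner* vertices, and *padding* vertices. The inner vertices are the vertices of $J$, the edges of $J$, and fillers. Choose the number of fillers so that there are $g+h$ inner vertices in the vertex version and $g+h-1$ in the edge version. By the choice of $n$, there are more than $k$ fillers, and $n-k-\binom k2>g$.

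In the vertex version, the hub, the fillers and $V(J)$ form a clique. Each edge of $J$ is adjacent to its two ends, and the padding vertices are leaves at $z$.

In the edge version, each filler and each $u\in V(J)$ *owns* an edge to $z$ and an edge from $z$. Each $e=uv\in E(J)$ owns the edges $(z,e)$, $(e,u)$ and $(e,v)$. The padding vertices and $z$ form a directed cycle.

To *select* $u\in V(J)$ means to delete $u$ in the vertex version and $(u,z)$ in the edge version. Suppose $J$ has a $t$-clique. Select it, and delete the hub or one edge of the cycle, respectively. One component of size $g$ remains, and all others are singletons.

Conversely, let $X$ be a $\beta$-disruptor with $|X|\le k$. Every component of $G-X$ has at most $g$ vertices. Consider the component of the surviving fillers in the vertex version, and that of $z$ in the edge version. An inner vertex lies outside it only if the vertex is deleted, an edge it owns is deleted, or it is an edge of $J$ with both ends selected.

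If $X$ spares the hub or the cycle, respectively, this component has at least $n-k-\binom k2>g$ vertices. Hence at most $t$ elements of $X$ are available to detach $h$ inner vertices. It follows that at most $t$ selected vertices span $\binom t2$ edges of $J$. ∎

With $\epsilon<1/n^2$ and an integer connectivity target, an approximation scheme is exact. Its running time therefore cannot be $f(k)\,(N/\epsilon)^{O(1)}$ unless W[1] has randomized fixed-parameter algorithms.

## 3 APPROXIMATING β-EDGE DISRUPTOR USING ORDERED CUTS

We first control the SCCs that contain one of a few given terminals (Sections 3.1–3.4). We then choose terminals so that the other SCCs need no control (Section 3.5).

### 3.1 Staircase Constraints

Let $x_1,\dots,x_\kappa$, with $\kappa\le k$, be variables ranging over linearly ordered lists $L_1,\dots,L_\kappa$. A *unary* constraint forbids some values of one variable. A *staircase* constraint has the form $f(x_p,x_j)<\theta$ or $f(x_p,x_j)\ge\theta$, where $f$ is nondecreasing in its first argument and nonincreasing in its second. If $p=j$, such a constraint is unary.

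**Lemma 1:** Given a cost for each list entry, a minimum-cost solution of a system of unary and staircase constraints can be found in polynomial time, if one exists.

*Proof:* Use the Boolean variables $[x_j\ge u]$ for $u\in L_j$. Each implies the variables for smaller $u$, and the first is true. The total cost is an affine function of them. To forbid $u$, require $[x_j\ge u]\Rightarrow[x_j\ge u^+]$, where $u^+$ is the successor of $u$.

The constraint $f(x_p,x_j)<\theta$ is equivalent to the implications $[x_p\ge u]\Rightarrow[x_j\ge\varphi(u)]$, where $\varphi(u)$ is the first $y$ with $f(u,y)<\theta$. The constraint $f(x_p,x_j)\ge\theta$ is equivalent to the implications $[x_j\ge u]\Rightarrow[x_p\ge\psi(u)]$, where $\psi(u)$ is the first $y$ with $f(y,u)\ge\theta$. A conclusion is read as false if the required entry does not exist. This is a minimum-weight closure problem, which one minimum cut solves [17]. ∎

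**Lemma 2:** For $y\in L_j$, let $A_j(y),B_j(y)\subseteq V$, where $A_j$ grows and $B_j$ shrinks along $L_j$. Put
$$g(x)=\omega\Big(\bigcup_jA_j(x_j)\ \cap\ \bigcup_jB_j(x_j)\Big).$$
Given $s>0$ and $0<\eta\le1$, one can sample in polynomial time a system of unary and staircase constraints with the following property. For every $x^*$ with $g(x^*)\le3s$, with probability at least $(\eta/2k)^{O(k^3)}$, the point $x^*$ is a solution and every solution $x$ satisfies
$$g(x)\le g(x^*)+\eta s/2 .$$

*Proof:* Put $\gamma=\eta s/(10k^3)$. To *pin* a quantity $f(x)$, draw an integer $u$ uniformly from $\{0,\dots,\lfloor3s/\gamma\rfloor\}$ and impose $u\gamma\le f(x)<(u+1)\gamma$. We pin quantities in three rounds.

*Round 1.* For all $p,j$, pin $\omega(A_p(x_p)\cap B_j(x_j))$, and let $u_{pj}$ be the integer drawn. These are staircase constraints.

For $y\in L_j$, let $y'$ be the first entry of $L_p$ with $\omega(A_p(y')\cap B_j(y))\ge u_{pj}\gamma$, or the last entry if there is none. Put $A_{pj}(y)=A_p(y')$. Since $B_j$ shrinks, $A_{pj}$ grows along $L_j$. Every solution satisfies
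$$A_{pj}(x_j)\subseteq A_p(x_p),\qquad \omega\big((B_j(x_j)\cap A_p(x_p))\setminus A_{pj}(x_j)\big)<\gamma. \tag{1}$$

*Round 2.* For all $p,j,m$, pin $\omega(A_{pj}(x_j)\cap B_m(x_m))$, and let $u_{pjm}$ be the integer drawn. These are staircase constraints because $A_{pj}$ grows.

For $y\in L_j$, let $y''$ be the last entry of $L_m$ with $\omega(A_{pj}(y)\cap B_m(y''))\ge u_{pjm}\gamma$, or the first entry if there is none. Put $B_{pjm}(y)=B_m(y'')$. Every solution satisfies
$$B_{pjm}(x_j)\subseteq B_m(x_m),\qquad \omega\big((A_{pj}(x_j)\cap B_m(x_m))\setminus B_{pjm}(x_j)\big)<\gamma. \tag{2}$$

*Round 3.* For all $p,j$, define
$$\widehat D_{pj}(y)=\big(A_{pj}(y)\cap B_j(y)\big)\setminus\Big(\bigcup_{p'<p}A_{p'j}(y)\cup\bigcup_{m<j}B_{pjm}(y)\Big),$$
and pin $\omega(\widehat D_{pj}(x_j))$. These constraints are unary.

Suppose $x^*$ satisfies the constraints drawn so far. Then the next pinned quantity, evaluated at $x^*$, is the weight of a subset of the set measured by $g(x^*)$. It is thus at most $3s$, and $x^*$ satisfies the new constraint with probability at least $1/(30k^3/\eta+1)$. There are at most $3k^3$ draws, which gives the stated probability.

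It remains to compare two solutions. The set measured by $g(x)$ is the disjoint union of the sets
$$D_{pj}(x)=\big(A_p(x_p)\cap B_j(x_j)\big)\setminus\Big(\bigcup_{p'<p}A_{p'}(x_{p'})\cup\bigcup_{m<j}B_m(x_m)\Big).$$
Let $x$ be a solution. Both $D_{pj}(x)$ and $\widehat D_{pj}(x_j)$ lie in $B_j(x_j)$. Consider $v\in B_j(x_j)$ outside the error sets of (1) for all $p'\le p$ and the error sets of (2) for all $m<j$. For $p'\le p$, we have $v\in A_{p'}(x_{p'})$ if and only if $v\in A_{p'j}(x_j)$. If $v\in A_{pj}(x_j)$, then for $m<j$ we also have $v\in B_m(x_m)$ if and only if $v\in B_{pjm}(x_j)$. So $v$ belongs to both $D_{pj}(x)$ and $\widehat D_{pj}(x_j)$, or to neither.

The weights of these two sets therefore differ by at most $2k\gamma$. By Round 3, any two solutions $x,x^*$ satisfy
$$\omega(D_{pj}(x))\le\omega(D_{pj}(x^*))+(4k+1)\gamma.$$
Summing over at most $k^2$ pairs gives a total error of at most $5k^3\gamma=\eta s/2$. ∎

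### 3.2 The Layered Graph

Fix a nonempty terminal set $T\subseteq V$ and numbers $s>0$ and $0<\eta\le1$. For the analysis, fix $X\subseteq E_0$ with $|X|\le k$ such that every SCC of $G-X$ meeting $T$ has weight at most $2s$.

Order the SCCs of $G-X$ so that edges between different SCCs point forward. Let $C_1,\dots,C_q$ be those meeting $T$, in this order, and put $T_i=T\cap C_i$. The algorithm guesses the ordered partition $(T_1,\dots,T_q)$ by giving each terminal a random index. The guess is correct with probability at least $|T|^{-|T|}$, and we assume that it is.

Put $\rho=(4(|T|+k)+2)/\eta$. For each $i$, form a set $F_i$ by including each vertex $v$ independently with probability $1-e^{-\rho\omega(v)/s}$.

The graph $H$ consists of a source $\sigma$, a sink $\tau$, and $2q$ copies of $G$, called layers. We write $v^\ell$ and $e^\ell$ for copies in layer $\ell$. Add the following edges:

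- $v^{\ell+1}\to v^\ell$ for all $v\in V$ and $1\le\ell<2q$;
- $\sigma\to t^{2i-1}$ and $t^{2i}\to\tau$ for $t\in T_i$;
- $v^{2i-1}\to v^{2i}$ for $v\in F_i$.

Copies of deletable edges have capacity 1 and are called *unit edges*. All other edges have infinite capacity.

**Lemma 3:** With probability at least $(e^{-2\rho}/2)^q$, the graph $H$ has an inclusion-minimal $\sigma$–$\tau$ cut $Z$, consisting of copies of edges of $X$, with the following property. Let $S$ be the set reachable from $\sigma$ in $H-Z$, and let $S'$ be the set that reaches $\tau$ in $H-Z$. Then, for every $i$,
$$R_i=\{v: v^{2i-1}\in S,\ v^{2i}\in S'\}\quad\text{satisfies}\quad\omega(R_i)\le\omega(C_i)+\eta s/2 .$$

*Proof:* Let $\mathrm{Out}(Y)$ be the set reachable from $Y$ in $G-X$, and let $\mathrm{In}(Y')$ be the set that reaches $Y'$ in $G-X$. Let $\mathcal R$ be the family of sets $\mathrm{Out}(Y)\cap\mathrm{In}(Y')$, where $Y$ consists of terminals and heads of edges of $X$, and $Y'$ consists of terminals and tails of edges of $X$. This family has at most $4^{|T|+k}$ members and does not depend on the sets $F_i$.

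The set $F_i$ misses $C_i$ with probability at least $e^{-2\rho}$. Conditioned on this, it misses a given $R$ with $\omega(R\setminus C_i)>\eta s/2$ with probability at most $e^{-\rho\eta/2}$. Since $4^{|T|+k}e^{-\rho\eta/2}<1/2$, the following holds with the stated probability: each $F_i$ misses $C_i$ and meets every $R\in\mathcal R$ with $\omega(R\setminus C_i)>\eta s/2$. Assume this event.

Put $h(v)=2i-1$ on $C_i$. For any other vertex, put $h(v)=2i$, where $i$ is the number of $C_1,\dots,C_q$ that precede its SCC. Then $h$ is nondecreasing along edges of $G-X$. Only copies of edges of $X$ leave the set $\{\sigma\}\cup\{v^\ell:\ell\le h(v)\}$. In particular, no edge defined by $F_i$ leaves it, because $h(v)\ne2i-1$ for $v\in F_i$. So these copies contain a minimal cut $Z$.

The set $R_i$ misses $F_i$, since otherwise $\sigma$ would reach $\tau$ in $H-Z$. It now suffices to show that $R_i\in\mathcal R$.

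Let $Y$ consist of the terminals and heads $y$ of edges of $X$ for which $y^{2i-1}\in S$. If $v\in\mathrm{Out}(Y)$, then $v^{2i-1}\in S$. Conversely, take a path from $\sigma$ to $v^{2i-1}$ in $H-Z$. No edge goes from a layer below $2i-1$ to a layer at least $2i-1$, so after $\sigma$ the path stays in layers at least $2i-1$. By the downward edges, every vertex on it after $\sigma$ has its layer-$(2i-1)$ copy in $S$. Project the path to a walk in $G$ starting at a terminal. Keep the part after the last edge of $X$, or the whole walk if it has no such edge. This part starts in $Y$, so $v\in\mathrm{Out}(Y)$.

Symmetrically, a path from $v^{2i}$ to $\tau$ stays in layers at most $2i$. The same argument gives $\{v:v^{2i}\in S'\}=\mathrm{In}(Y')$ for an admissible $Y'$. Hence $R_i\in\mathcal R$. ∎

### 3.3 Ordering the Candidate Edges

We use the following result. It is the case of minimal cuts in the flow-augmentation theorem for star cuts.

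**Fact 1** (Kim, Kratsch, Pilipczuk and Wahlström [13]): There is a randomized polynomial-time algorithm that takes a directed graph $H$ with capacities $1$ or $\infty$, vertices $\sigma,\tau$, and an integer $K$, and returns a set $E^+$ of new edges of infinite capacity. For every inclusion-minimal $\sigma$–$\tau$ cut $Z$ of at most $K$ unit edges, both of the following hold with probability $2^{-O(K^4\log K)}$:

1. $\sigma$ reaches the same vertices in $H-Z$ and in $(H+E^+)-Z$;
2. $Z$ is a minimum $\sigma$–$\tau$ cut of $H+E^+$.

Fact 1 preserves only the source side $S$. We also need $S'$, so we apply it twice and show that the two outcomes can be ordered consistently.

Suppose the cut $Z$ of Lemma 3 is nonempty. Let $x_1^*,\dots,x_\kappa^*$ be the edges of $X$ that have a copy in $Z$.

**Lemma 4:** In polynomial time one can sample ordered lists $L_j\subseteq E_0$, sets $A_j(y),B_j(y)\subseteq V(H)$ for $y\in L_j$, and a system $\Sigma_0$ of unary and staircase constraints. With probability $2^{-\mathrm{poly}(k,q)}$, there are $\kappa$ lists, $A_j$ grows and $B_j$ shrinks along $L_j$, and the following hold.

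(a) The point $x^*$ solves $\Sigma_0$, and $\bigcup_jA_j(x_j^*)=S$ and $\bigcup_jB_j(x_j^*)=S'$.

(b) Let $x$ solve $\Sigma_0$, and delete all copies of $x_1,\dots,x_\kappa$ from $H$. Then $\bigcup_jA_j(x_j)$ contains every vertex reachable from $\sigma$, and $\bigcup_jB_j(x_j)$ contains every vertex that reaches $\tau$.

*Proof:* Apply Fact 1 with $K=2qk$, and assume that it succeeds. A maximum flow in $H+E^+$ gives $|Z|$ simple paths that share no unit edge. Call them *forward paths*. Each contains exactly one edge of $Z$.

Let $H^\circ$ be $H$ without the unit edges of the forward paths. For a unit edge $e$ on a forward path, let $\mathrm{Pre}(e)$ be the vertices of that path up to the tail of $e$. Let $\mathrm{Suf}(e)$ be its vertices from the head of $e$ onward. Let $A(e)$ be the set reachable from $\mathrm{Pre}(e)$ in $H^\circ$.

Suppose $Z'$ contains one unit edge from each forward path, and
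$$A(e)\cap\mathrm{Suf}(e')=\emptyset\qquad\text{for all }e,e'\in Z'. \tag{3}$$
We claim that $U=\bigcup_{e\in Z'}A(e)$ contains everything reachable from $\sigma$ in $H-Z'$. It contains $\sigma$. An edge of $H-Z'$ leaving $U$ is not in $H^\circ$, so it lies on a forward path. If it precedes the edge of $Z'$ on that path, its head is in $U$. If it follows that edge, its tail is outside $U$ by (3). Both cases are impossible, which proves the claim.

Now take $Z'=Z$. For $e\in Z$, part 1 of Fact 1 gives $\mathrm{Pre}(e)\subseteq S$, and hence $A(e)\subseteq S$. Every vertex of $\mathrm{Suf}(e)$ reaches $\tau$ in $(H+E^+)-Z$, so it lies outside $S$. Thus (3) holds for $Z$, and $\bigcup_{e\in Z}A(e)=S$.

Apply Fact 1 independently to the reverse of $H$, with $\tau$ as the source, and again assume success. Orient the resulting *backward paths* from $\sigma$ to $\tau$. Define $\mathrm{Pre}'$ and $\mathrm{Suf}'$ on them as before. Let $B(e)$ be the set that reaches $\mathrm{Suf}'(e)$ in $H$ without using unit edges of backward paths. The symmetric statements hold, with (3) replaced by
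$$B(e)\cap\mathrm{Pre}'(e')=\emptyset\qquad\text{for all }e,e'\in Z', \tag{4}$$
and with $\bigcup_{e\in Z}B(e)=S'$.

For every forward and backward path, guess the label $(j,\ell)$ such that its edge in $Z$ is $(x_j^*)^\ell$. Assume that all guesses are correct, which has probability $2^{-\mathrm{poly}(k,q)}$. Let $\Lambda_j$ be the set of layers that occur with $j$.

Consider the edges $y\in E_0$ such that, for every $\ell\in\Lambda_j$, the copy $y^\ell$ lies on both paths labelled $(j,\ell)$. For such an edge put
$$A_j(y)=\bigcup_{\ell\in\Lambda_j}A(y^\ell),\qquad B_j(y)=\bigcup_{\ell\in\Lambda_j}B(y^\ell).$$
Let $L_j$ consist of those $y$ for which $A_j(y)\cap B_j(y)=\emptyset$. It contains $x_j^*$, because $S\cap S'=\emptyset$.

Each path labelled with $j$ induces a linear order on $L_j$. We show that these orders coincide. Take $\ell\ge\ell'$ in $\Lambda_j$ and distinct $y,y'\in L_j$. Suppose that $y$ precedes $y'$ on the forward path $(j,\ell)$ but follows it on the backward path $(j,\ell')$. Let $v$ be the head of $y$. The first assumption gives $v^\ell\in A_j(y')$, and the downward edges give $v^{\ell'}\in A_j(y')$. The second assumption gives $v^{\ell'}\in B_j(y')$. This contradicts $y'\in L_j$.

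So the forward order for $\ell$ equals the backward order for $\ell'$ whenever $\ell\ge\ell'$. Taking $\ell'=\min\Lambda_j$, and then $\ell'=\ell$, shows that all the orders agree. Give $L_j$ this common order.

Along $L_j$, the sets $A(y^\ell)$ and $\mathrm{Pre}'(y^\ell)$ grow, while $B(y^\ell)$ and $\mathrm{Suf}(y^\ell)$ shrink. Let $\Sigma_0$ consist of (3) and (4) for $Z'=\{x_j^\ell:\ell\in\Lambda_j,\ j\le\kappa\}$. Each condition says that a growing set and a shrinking set have fewer than one common element. It is therefore a staircase or unary constraint. Statements (a) and (b) follow from the claims above. ∎

### 3.4 Components Containing Terminals

---
**Algorithm 1.** Terminal components

**Input:** Network $G$, terminals $T$, and $k,s,\eta$.

1. Guess $(T_1,\dots,T_q)$, sample $F_1,\dots,F_q$, and build $H$.
2. If $\sigma$ does not reach $\tau$ in $H$, return $\emptyset$.
3. Sample $L_j,A_j,B_j$ and $\Sigma_0$ by Lemma 4.
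4. For each $i$, sample a system $\Sigma_i$ by Lemma 2, using the sets $\{v:v^{2i-1}\in A_j(y)\}$ and $\{v:v^{2i}\in B_j(y)\}$.
5. By Lemma 1, find a solution $x$ of $\Sigma_0,\dots,\Sigma_q$ minimizing $\sum_jc(x_j)$.
6. Return $\{x_1,\dots,x_\kappa\}$. Report failure if any step cannot be carried out.
---

**Theorem 2:** Let $X\subseteq E_0$ have at most $k$ edges, and suppose that the SCCs $C_1,\dots,C_q$ of $G-X$ meeting $T$ have weight at most $2s$ each. With probability $2^{-\mathrm{poly}(k,|T|,1/\eta)}$, Algorithm 1 returns a $(k,c(X))$-attack $X'$ with the following property. For each $i$, the SCCs of $G-X'$ that meet $C_i\cap T$ have total weight at most $\omega(C_i)+\eta s$.

*Proof:* Assume that Step 1 guesses correctly and that the event of Lemma 3 occurs. If the algorithm stops in Step 2, then $Z=\emptyset$. Every vertex strongly connected to a terminal of $T_i$ then lies in $R_i$, and we are done.

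Otherwise, assume also the event of Lemma 4. Let $g_i$ be the function of Lemma 2 used for $\Sigma_i$. By Lemma 4(a),
$$g_i(x^*)=\omega(R_i)\le\omega(C_i)+\eta s/2\le3s.$$
Assume finally that Lemma 2 succeeds for $x^*$ and every $i$. Each stage uses fresh randomness, so all these events together have the stated probability.

Now $x^*$ is feasible in Step 5. The returned set $X'$ thus has at most $k$ edges and costs at most $c(X)$.

Let $v$ be strongly connected in $G-X'$ to some $t\in T_i$. After the copies of $X'$ are deleted from $H$, the source reaches $v^{2i-1}$ through $t^{2i-1}$, and $v^{2i}$ reaches the sink through $t^{2i}$. By Lemma 4(b), $v$ belongs to the set measured by $g_i(x)$. By Lemma 2, that set has weight at most $g_i(x^*)+\eta s/2\le\omega(C_i)+\eta s$. ∎

### 3.5 Algorithm

To choose the terminals, we need a small set that meets every sufficiently heavy SCC under every attack.

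**Lemma 5** (cf. [9]): In any directed graph $G$, the SCCs of all graphs $G-X$ with $|X|\le k$ form a set system of VC-dimension $O(k\log(k+1))$.

*Proof:* Call $U$ an *$(r,B)$-set* if it contains $r$, misses $B$, and each of its vertices is reachable from $r$ inside $U$. Its out-degree is the number of edges leaving it. Call it *important* if every $(r,B)$-set properly containing it has larger out-degree. At most $4^k$ important $(r,B)$-sets have out-degree at most $k$ [18, Chapter 8].

Fix a set $Y$ of $m$ vertices and $r\in Y$. Let $O$ be the set reachable from $r$ in $G-X$, and put $B=Y\setminus O$. Choose a maximal $(r,B)$-set $U\supseteq O$ of out-degree at most $k$, and let $\lambda$ be its out-degree. Then $U\cap Y=O\cap Y$. Call the heads of the edges leaving $U$ *exits*.

A superset of $U$ that misses $B$ and has out-degree at most $\lambda$ contains no exit. Otherwise its part reachable from $r$ would contradict maximality. Hence a maximum flow from $U$ to $B$ has value $\lambda$, and every exit reaches $B$ in its residual graph.

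Let $B_0\subseteq B$ contain the ends of the $\lambda$ flow paths and, for each exit, one vertex of $B$ that it reaches in the residual graph. Then $|B_0|\le2k$. A larger $(r,B_0)$-set of out-degree at most $\lambda$ would be a minimum cut between $U$ and $B_0$, and so would be closed under residual edges. It would contain an exit and therefore meet $B_0$, which is impossible. Thus $U$ is an important $(r,B_0)$-set.

It follows that $O\cap Y$ takes at most $4^k(m+1)^{2k}$ values. The same bound holds for the set of vertices that reach $r$. If $Y$ is shattered, then $2^m-1\le m\,16^k(m+1)^{4k}$, so $m=O(k\log(k+1))$. ∎

We combine this with the net theorem [19]. In a set system of VC-dimension $d$ with a probability measure, $O((d/\alpha)\log(2/\alpha))$ independent samples meet every set of measure at least $\alpha$, with probability at least $1/2$.

Let $P$ be the target connectivity. We may assume $P\ge1/2$. Indeed, $\mathcal P$ is an integer, and running with $P=1/2$ forces $\mathcal P=0$. The next algorithm takes an auxiliary edge set $W$, which need not be deletable or cheap.

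---
**Algorithm 2.** Compression

**Input:** Network $G$, parameters $k,b,P,\epsilon$, and $W\subseteq E$ with $1\le|W|\le k+1$ and $\mathcal P(G-W)\le2P$.

1. Put $s=\sqrt{2P}$ and $\delta=\epsilon/(8k+12)$. Let $T_0$ be the set of tails of edges of $W$.
2. Call an SCC $D$ of $G-W$ *large* if $\omega(D)>\delta s$ and $\omega(D)\ge2$. Let $\Omega$ be the union of the large SCCs.
3. Sample a set $T_1\subseteq\Omega$ in proportion to $\omega$, of the size given by Lemma 5 and the net theorem for $\alpha=\delta^3/4$. If $\Omega$ is empty, put $T_1=\emptyset$.
4. Run Algorithm 1 with $T=T_0\cup T_1$ and $\eta=\epsilon/(12|T|)$.
5. Return its output $X'$ if $c(X')\le b$ and $\mathcal P(G-X')\le(1+\epsilon)P$. Otherwise report failure.
---

**Lemma 6:** If some $(k,b)$-attack $X$ has $\mathcal P(G-X)\le P$, then Algorithm 2 succeeds with probability $2^{-(k/\epsilon)^{O(1)}}$.

*Proof:* For a large $D$, we have $\binom{\omega(D)}2\ge\omega(D)^2/4\ge\delta s\,\omega(D)/4$. Since $\mathcal P(G-W)\le s^2$, it follows that $\omega(\Omega)\le4s/\delta$.

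With probability at least $1/2$, the set $T_1$ therefore has the following property. For every set $Y$ of at most $k$ edges, it meets every SCC of $G-W-Y$ that lies in $\Omega$ and has weight above $\delta^2s$. Assume this, and note that $|T|=(k/\epsilon)^{O(1)}$.

Every SCC of $G-X$ has weight at most $s+1\le2s$, so Theorem 2 applies. Assume its conclusion. Then $c(X')\le b$, and it remains to bound $\mathcal P(G-X')$.

*SCCs meeting $T$.* Let $C_1,\dots,C_q$ be the SCCs of $G-X$ meeting $T$. By Theorem 2, the SCCs of $G-X'$ meeting $T$ contribute at most
$$\sum_i\left[\binom{\omega(C_i)}2+\omega(C_i)\eta s+\frac{\eta^2s^2}2\right]\le\sum_i\binom{\omega(C_i)}2+3|T|\eta s^2. \tag{5}$$

Any other SCC of $G-X'$ misses $T_0$ and so contains no edge of $W$. It is an SCC of $G-W-X'$ and lies inside an SCC $D$ of $G-W$.

*SCCs missing $T$ inside a large $D$.* Each has weight at most $\delta^2s$. Together they contribute at most $\delta^2s\,\omega(\Omega)/2\le2\delta s^2$.

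*SCCs missing $T$ inside the other $D$.* Bound their contribution by the sum of $\binom{\omega(D)}2$ over all $D$ that are not large. Each term is at most $\delta s\,\omega(D)/2$ and at most $\delta^2s^2/2$. There are three kinds of terms.

1. The set $D$ contains both ends of an edge of $X$. There are at most $k$ such sets, contributing at most $k\delta^2s^2/2$.
2. The set $D$ is not of the first kind, so it lies in one SCC of $G-X$, and that SCC meets $T_0$. These sets have total weight at most $2s(k+1)$. They contribute at most $(k+1)\delta s^2$.
3. The set $D$ lies in an SCC of $G-X$ that misses $T_0$. That SCC contains no edge of $W$, so it equals $D$. It also misses $T_1\subseteq\Omega$. Its term thus occurs in $\mathcal P(G-X)$, separately from the terms for $C_1,\dots,C_q$.

Adding these bounds to (5) gives
$$\mathcal P(G-X')\le\mathcal P(G-X)+3|T|\eta s^2+(2k+3)\delta s^2\le P+\frac{\epsilon P}2+\frac{\epsilon P}2 .\qquad∎$$

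**Theorem 3:** Given a network and $k,b,P,\epsilon$, a randomized algorithm running in time $2^{(k/\epsilon)^{O(1)}}N^{O(1)}$ either reports failure or returns a $(k,b)$-attack $X'$ with $\mathcal P(G-X')\le(1+\epsilon)P$. If some $(k,b)$-attack $X$ has $\mathcal P(G-X)\le P$, the algorithm succeeds with probability at least $1/2$.

*Proof:* Let $G_j$ have all the vertices of $G$ and its first $j$ edges. We maintain a $(k,b)$-attack $X_j$ in $G_j$ with $\mathcal P(G_j-X_j)\le(1+\epsilon)P$. Start with $X_0=\emptyset$, and report failure if it violates this bound.

Given $X_j$, let $W$ consist of $X_j$ and edge $j+1$. Then $\mathcal P(G_{j+1}-W)\le2P$. Run Algorithm 2 on $G_{j+1}$ up to $2^{(k/\epsilon)^{O(1)}}\log(2|E|)$ times, and take any successful output as $X_{j+1}$. Report failure if no run succeeds.

If $X$ exists, its restriction to each $G_j$ leaves connectivity at most $P$. By Lemma 6, each stage then fails with probability at most $1/(2|E|)$. Every stage is compared with the same target $P$, so the errors do not accumulate. ∎

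*Time complexity:* One run of Algorithm 2 is polynomial in $N$, $k$ and $1/\epsilon$. The exponential factor comes only from repeating the random choices.

## 4 β-VERTEX DISRUPTOR

Let $G$ be a unit-weight graph with directed edges, undirected links, or both. Any prescribed set of vertices, edges and links may be deletable, with nonnegative costs. Attacks are defined as before, as sets of at most $k$ such elements of cost at most $b$. We build a network $G'$.

- Replace each vertex $v$ by an edge $v^-\to v^+$, as in [1].
- Replace each directed edge $(u,v)$ by $u^+\to v^-$.
- Replace each link $uv$ by a new edge $a\to a'$. Add undeletable edges from $u^+$ and $v^+$ to $a$, and from $a'$ to $u^-$ and $v^-$.

Each element's replacement edge inherits its cost and deletability. Give every $v^-$ weight 1 and all other vertices weight 0.

**Theorem 4:** Theorem 3 holds for attacks on any prescribed set of vertices, directed edges and undirected links of a unit-weight graph.

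*Proof:* Attacks on $G$ and $G'$ correspond, with equal size and cost. If $v$ is deleted, then $v^-$ has no outgoing edge and contributes no pair. For surviving $u$ and $v$, a path from $u^-$ to $v^-$ exists exactly when a path from $u$ to $v$ does. Corresponding attacks therefore leave the same pairwise connectivity. ∎

**Corollary 1:** Consider the vertex or edge problem with unit weights and unit costs, in a directed or undirected graph. Each of the following can be found with probability at least $1/2$ in time $2^{(k/\epsilon)^{O(1)}}N^{O(1)}$.

1. Given any $\beta\in[0,1]$, a $(1+\epsilon)\beta$-disruptor with at most $k$ elements, where $k\ge1$ is the size of an optimal $\beta$-disruptor.
2. Given $k$, a set of at most $k$ elements whose removal leaves at most $1+\epsilon$ times the least pairwise connectivity attainable with $k$ removals.

*Proof:* For the first statement, put $P=\beta\binom n2$ and try the budgets $1,2,\dots$ until the algorithm succeeds. For the second, try $P=0,1,\dots,\binom n2$ and keep the best output. ∎

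### 4.1 Bounding the Largest Component

Network dismantling measures damage by the largest surviving component. Theorem 2 handles this objective as well, at every component size.

**Theorem 5:** Given a network, $k,b,\epsilon$ and an integer $s\ge1$, suppose that some $(k,b)$-attack $X$ has $\mathcal L(G-X)\le s$. Then a $(k,b)$-attack $X'$ with $\mathcal L(G-X')\le(1+\epsilon)s$ can be found with probability at least $1/2$ in time $2^{(k/\epsilon)^{O(1)}}N^{O(1)}$. The same holds for the vertex, edge and link attacks of Theorem 4.

*Proof:* Insert the edges one at a time, as in Theorem 3. At each stage we have a set $W$ of at most $k+1$ edges with $\mathcal L(G-W)\le2s$.

Let $\Omega$ be the union of the SCCs of $G-W$ of weight above $s$. Each of them contains an edge of $X$, so $\omega(\Omega)\le2ks$. Let $T$ consist of the tails of $W$ and a sample from $\Omega$ given by the net theorem for $\alpha=1/(2k)$. Run Algorithm 1 with $\eta=\epsilon$.

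With probability $2^{-(k/\epsilon)^{O(1)}}$, the sample is a net and the conclusion of Theorem 2 holds. Every SCC of $G-X'$ meeting $T$ then has weight at most $(1+\epsilon)s$. An SCC missing $T$ is an SCC of $G-W-X'$. Its weight is at most $s$, by the net property if it lies in $\Omega$ and by the definition of $\Omega$ otherwise. Check each output and repeat as in Theorem 3.

In the construction of $G'$, deleted vertices leave components of weight $1\le s$. The reduction therefore applies to this objective too. ∎

## 5 CONCLUSION

An attack of optimal size can be matched, up to a factor $1+\epsilon$ in the remaining connectivity, in randomized time that is exponential only in a polynomial of $k/\epsilon$. This holds for directed networks, for vertex and edge failures, and at every level of disruption. Under the standard parameterized hardness assumption, the slack cannot be dropped from the vertex problem or the directed edge problem.

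The polynomial in the exponent has high degree, and we make no claim of practical efficiency. It remains open whether the dependence on $k$ can be reduced to $2^{O(k\log k)}$ for fixed $\epsilon$, matching the classical bound for Directed Feedback Vertex Set [6].
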